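\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bL}{\bar\Lambda}
\newcommand{\eps}{\varepsilon}

\title{Saturating Intensities and Endogenous Risk Limits\\ in Optimal Liquidation and Market Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models of liquidation and market making with limit orders allow for execution intensities of general shape, but their long-horizon theory leaves out a common case: a trader with CARA utility who faces bounded intensities, for instance logistic ones. We treat this case for any number of stocks, with driftless Brownian prices and a nondegenerate covariance matrix. In liquidation, the certainty equivalent stays bounded as the horizon grows only for a finite set of portfolios, which we determine. In market making, the trader imposes risk limits on herself. There is a finite set of inventories, independent of the exogenous inventory bound once this bound is large, within which her quotes converge, and she withdraws the quotes that lead out of it. Our main result is the shape of these sets. When the order size $\Delta$ tends to $0$ and the intensities scale as $1/\Delta$, the sets, multiplied by $\sqrt\Delta$, converge to convex bodies. These bodies are given by a finite recursion and depend on the intensities only through their suprema. We prove a similar result for a fixed order size and vanishing volatility, under a positivity condition in the case of market making.
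\end{abstract}

\section{Introduction}

The models that descend from Almgren and Chriss \cite{AC} let a trader choose the speed at which she trades. A second family of models, which goes back to Ho and Stoll \cite{HS} and Avellaneda and Stoikov \cite{AS}, only lets her choose prices. Her orders are then executed at random times, with an intensity that depends on her quotes. Liquidation was studied in this setting by Bayraktar and Ludkovski \cite{BL} for a risk-neutral agent, and by Guéant, Lehalle and Fernandez-Tapia \cite{GLF1} for CARA utility and exponential intensities. Guéant and Lehalle \cite{GL} combined CARA utility with intensities of general shape. They also extended the model to several stocks and to two-sided trading, and Guéant \cite{G} developed it for multi-asset market making.

The behavior of the quotes far from the terminal time is known in several cases. For the liquidation of one stock, a formula for the limit is given in \cite[Proposition 4.2]{GL}. For market making with exponential intensities, the quotes converge on the whole range of inventories allowed by an exogenous bound \cite{GLF2}. Guéant and Manziuk \cite{GM} proved a general convergence theorem on finite graphs for convex, strictly monotone Hamiltonians, a framework suited to the running-penalty criteria of \cite{CJP}.

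The hypotheses of \cite{GL} also allow the intensity to \emph{saturate}: no price concession brings more than a certain flow of counterparties. This is the case when a given flow of requests is filled with a logistic probability, and the non-exponential example of \cite{GL} is itself almost flat for negative quotes. With CARA utility the Hamiltonian is then bounded and non-convex. The theorem of \cite{GM} does not apply, and the formula of \cite{GL} is undefined for large positions. This raises a question that does not seem to have been asked. \emph{Which portfolios can a risk-averse trader carry over a long horizon when order flow saturates?}

In this paper, we answer it for $d$ stocks with driftless Brownian prices and a positive definite covariance matrix $\Sigma$. Let $\gamma$ be the risk aversion and let $c(q)=\frac12\gamma^2q\cdot\Sigma q$. In liquidation, the certainty equivalent converges on a finite set $D$ of portfolios and tends to $-\infty$ elsewhere. In market making with a large inventory bound, there is a finite set $D$ within which the quotes converge, while the quotes leading out of $D$ tend to $+\infty$.

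Our main theorem gives the shape of $D$. In the small-order regime of \cite{GL}, where the order size $\Delta$ tends to $0$ and the intensities scale as $1/\Delta$, the set $\sqrt\Delta\,D$ converges to the largest compact set $K$ with the following property:
\begin{center}
\emph{every linear form $x\mapsto u\cdot x$ attains its maximum over $K$ at some point where $c(x)\le a(u)$.}
\end{center}
Here $a(u)$ is the total maximal volume per unit of time of the trades that reduce the exposure $u\cdot q$. The set $K$ is convex and is computed in finitely many steps. For a market maker in two correlated stocks with symmetric order flow, it consists of a position limit on each stock and a variance limit on the portfolio. The same description holds for a fixed order size when volatility vanishes. In market making the weights $a(u)$ must then be reduced by an explicit amount, and we assume that the reduced weight of each trade is positive.

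Two earlier lines of work are close to ours. Li and Zhang \cite{LZ} consider a CARA market maker in one asset whose quotes must lie between a floor and a cap. They show that her long-run certainty equivalent has a ceiling, set by the fastest fill rate and the price risk at full inventory. The same comparison underlies our results. Their cap obliges the market maker to keep trading, so that her inventory range remains exogenous. In crystal growth, Giga, Liu and Mitake \cite{GLM1,GLM2} showed that solutions of certain noncoercive Hamilton-Jacobi equations grow at a constant rate only on an ``effective domain'', at the boundary of which the gradient blows up. Theorem \ref{mm} is a lattice analogue of this phenomenon, and state-dependent growth rates are also familiar in risk-sensitive Markov decision chains \cite{Sl}. The geometry of $K$ comes from a feature of the trading problem: the Hamiltonian is a sum of terms that saturate separately, so that its limit at infinity depends on the direction.

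Section 2 recalls the model. Section 3 describes the quotes for long horizons and defines $D$. Section 4 constructs $K$ and proves the limit theorem. Section 5 computes examples.

\section{Trading with saturating intensities: the model}

\subsection{Setup}

The reference prices of $d$ stocks form a Brownian motion $S$ with no drift and a positive definite covariance matrix $\Sigma$. We write $\sigma_i^2=\Sigma_{ii}$. All orders have size $\Delta$, which can be arranged by a choice of units.

Let $e_1,\dots,e_d$ be the canonical basis of $\R^d$. A \emph{trade} is a vector $e=\pm e_i$. It moves the inventory from $q$ to $q-\Delta e$ and adds $\Delta(e\cdot S_t+\delta^e_t)$ to the cash account $X$. Thus $e_i$ is a sale and $-e_i$ is a purchase. The quote $\delta^e$ is a predictable process bounded from below. Given a set $\cE$ of trades and a set $\cQ$ of inventories, the trade $e\in\cE$ occurs with intensity $\Lambda_e(\delta^e_t)1_{q_{t-}-\Delta e\in\cQ}$. We consider two problems:
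\begin{itemize}
\item \emph{liquidation}, where $\cE=\{e_1,\dots,e_d\}$ and $\cQ=\Delta\N^d$;
\item \emph{market making}, where $\cE=\{\pm e_1,\dots,\pm e_d\}$ and $\cQ=\Delta\Z^d\cap[-Q,Q]^d$.
\end{itemize}
In both, the trader maximizes
$$\mathbb E\left[-\exp\left(-\gamma\left(X_T+q_T\cdot S_T-\ell(q_T)\right)\right)\right],\qquad\gamma>0,$$
where $\ell(q)$ is the total terminal penalty of \cite{GL,G}. Its form will play no role.

Each $\Lambda_e:\R\to(0,\infty)$ satisfies the hypotheses of \cite{G}, which are slightly stronger than those of \cite{GL}:
$$\Lambda_e\in C^2,\qquad \Lambda_e'<0,\qquad \lim_{\delta\to+\infty}\Lambda_e(\delta)=0,\qquad \sup\frac{\Lambda_e\Lambda_e''}{(\Lambda_e')^2}<2.$$
We add the \emph{saturation} hypothesis
$$\bL_e:=\lim_{\delta\to-\infty}\Lambda_e(\delta)<+\infty .$$
Logistic intensities satisfy all these conditions. We set
$$c(q)=\frac12\gamma^2\,q\cdot\Sigma q,\qquad \bL=\sum_{e\in\cE}\bL_e .$$
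In market making, we always take $Q$ large enough for $[-Q,Q]^d$ to contain the ellipsoid $\{c\le\bL\}$. These hypotheses are in force throughout the paper.

\subsection{The system of ODEs}

Let us define
$$h_e(z)=\sup_{\delta\in\R}\Lambda_e(\delta)\left(1-e^{-\gamma\Delta\delta-z}\right).$$
This is the Hamiltonian $H_\Delta$ of \cite{GL} evaluated at $p=-z/(\gamma\Delta)$. By \cite[Lemma 3.1]{GL}, the supremum is attained at a unique point $\tilde\delta_e(z)>-z/(\gamma\Delta)$, which is a $C^1$ function of $z$. For $A\subset\Delta\Z^d$, $w:A\to\R$ and $q\in A$, we write
$$F_A(w)(q)=c(q)-\sum_{e\in\cE:\ q-\Delta e\in A}h_e\big(w(q)-w(q-\Delta e)\big),\qquad F=F_{\cQ}.$$

We start from the verification theorems of \cite[Theorems 3.1, A.1 and B.1]{GL} and \cite[Section 5]{G}, which read as follows in terms of the time to go $\tau=T-t$. The system
\begin{equation}\tag{HJ}
\partial_\tau y(\tau,q)=F(y(\tau,\cdot))(q),\qquad y(0,q)=\gamma\ell(q),\qquad q\in\cQ,
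\end{equation}
has a unique global solution. The certainty equivalent of the position $q$, in excess of its mark-to-market value, is $\theta=-y(\tau,q)/\gamma$. The optimal quotes are
$$\delta^*_e(\tau,q)=\tilde\delta_e\big(y(\tau,q)-y(\tau,q-\Delta e)\big).$$

We first record what saturation implies for the Hamiltonians.

\begin{Lemma}\label{ham}
The function $h_e$ is $C^1$, with $0<h_e'<\bL_e$, $h_e(-\infty)=0$ and $h_e(+\infty)=\bL_e$. We have $\tilde\delta_e(z)\to\mp\infty$ as $z\to\pm\infty$. Moreover, $\Lambda_e$ is integrable at $+\infty$, and
$$h_e(0)\le\gamma\Delta\sup_{\delta\ge0}\delta\Lambda_e(\delta)<+\infty .$$
\end{Lemma}

\textbf{Proof:} The envelope theorem gives $h_e'(z)=\Lambda_e(\tilde\delta_e(z))e^{-\gamma\Delta\tilde\delta_e(z)-z}\in(0,\bL_e)$. We also have
$$0<h_e(z)<\Lambda_e(\tilde\delta_e(z))<\Lambda_e\left(-\frac z{\gamma\Delta}\right)<\bL_e,$$
which gives the limits at $-\infty$. For every $\delta$, $\liminf_{z\to+\infty}h_e(z)\ge\Lambda_e(\delta)$. Hence $h_e(z)$ and $\Lambda_e(\tilde\delta_e(z))$ both tend to $\bL_e$, and $\tilde\delta_e(z)\to-\infty$.

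Choose $k\in(0,1)$ such that $\Lambda_e\Lambda_e''\le(1+k)(\Lambda_e')^2$. Then $\Lambda_e^{-k}$ is convex and strictly increasing, so $\Lambda_e(\delta)=O(\delta^{-1/k})$ at $+\infty$. The last two claims follow from this and from $1-e^{-x}\le x$.\qed

\medskip
We regard $h_e$ as a continuous, strictly increasing function on $[-\infty,+\infty]$. We shall also use the usual \emph{comparison principle} on a finite set $\cQ$: if $\partial_\tau y_1\le F(y_1)$ and $\partial_\tau y_2\ge F(y_2)$, then $\max_{\cQ}(y_1-y_2)$ is nonincreasing. It holds because $F(y_1)\le F(y_2)$ at any maximum point of $y_1-y_2$.

\section{Asymptotic quotes}

This section defines the set $D$ for each of the two problems and shows that it governs the optimal strategy when the horizon is long.

\subsection{Liquidation}

We define $D\subset\Delta\N^d$ by induction on the sum of the coordinates. The origin belongs to $D$ and, for $q\ne0$,
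\begin{equation}\label{boot}
q\in D\iff c(q)<\sum_{i:\ q-\Delta e_i\in D}\bL_{e_i}.
\end{equation}
This is a threshold rule of the kind used in bootstrap percolation \cite{CLR}. The set $D$ is finite, since $c<\bL$ on it.

\begin{Theorem}[Liquidation]\label{liq}
As $\tau\to\infty$, $y(\tau,q)$ has a finite limit if $q\in D$ and tends to $+\infty$ otherwise. Consequently, the optimal quote of a sale has a finite limit if the sale joins two points of $D$, tends to $+\infty$ if it leaves $D$, and tends to $-\infty$ if it enters $D$.
\end{Theorem}

\textbf{Proof:} The function $y(\cdot,0)$ is constant. Let $q\neq0$ and assume the result for the points $q-\Delta e_i\in\cQ$, with limits denoted by $y^\infty$. Then $\partial_\tau y(\tau,q)=f_\tau(y(\tau,q))$, where the functions $f_\tau$ are nonincreasing and converge pointwise to
$$f(v)=c(q)-\sum_{i:\ q-\Delta e_i\in D}h_{e_i}\big(v-y^\infty(q-\Delta e_i)\big).$$

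If $q\in D$, then $f$ decreases strictly from $c(q)>0$ to a negative limit, and has a unique zero $v^*$. Let $\eta>0$. For large $\tau$, we have $\partial_\tau y\le\frac12f(v^*+\eta)<0$ whenever $y\ge v^*+\eta$, and $\partial_\tau y\ge\frac12f(v^*-\eta)>0$ whenever $y\le v^*-\eta$. Hence $y(\tau,q)\to v^*$.

If $q\notin D$, then $f>0$ everywhere. For every $M$ and for large $\tau$, we have $\partial_\tau y\ge\frac12f(M)$ whenever $y\le M$. Hence $y(\tau,q)\to+\infty$. The statement on the quotes follows from Lemma \ref{ham}.\qed

\begin{Corollary}\label{one}
In the liquidation of a single stock, $D=\{q\in\Delta\N:q<q_c\}$, where $q_c=\sqrt{2\bL}/(\gamma\sigma_1)$. For every $q\in\Delta\N$ with $q\ge q_c$, the optimal quote tends to $-\infty$ and $y(\tau,q)/\tau\to c(q)-\bL$.
\end{Corollary}

\textbf{Proof:} The first claim is \eqref{boot}. For the second, it suffices to show that $y(\tau,q)-y(\tau,q-\Delta)\to+\infty$, since this gives $\partial_\tau y(\tau,q)\to c(q)-\bL$. For the smallest $q\ge q_c$, this is Theorem \ref{liq}. For the next ones, it follows by induction from $\partial_\tau y(\tau,q)\ge c(q)-\bL>c(q-\Delta)-\bL$.\qed

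\medskip
The threshold has a simple origin. Holding $q$ for a time $t$ multiplies the expected disutility by $e^{c(q)t}$, and the probability of having no execution during that time is at least $e^{-\bL t}$, whatever the quotes.

For bounded intensities, \cite[Proposition 4.2]{GL} therefore requires an additional hypothesis, which is $q<q_c$ when there is no drift. Above $q_c$ and with a long horizon, an intensity that is almost flat for negative quotes leads to arbitrarily aggressive orders. With the values $\gamma=0.001$, $\sigma_1=0.3$ and $\Delta=50$ used in \cite{GL}, and a ceiling of $0.1$ executions per second, $q_c$ is about $1490$ shares, or $30$ orders.

\subsection{Trading on both sides}

In market making the system is no longer triangular, and $D$ is defined through an ergodic problem. Two points of $\Delta\Z^d$ are neighbors if they differ by $\pm\Delta e_i$. A nonempty, finite, connected set $C\subset\Delta\Z^d$ is called \emph{ergodic} if there are a function $w:C\to\R$ and a constant $\lambda_C$ such that
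$$F_C(w)=\lambda_C\quad\text{on }C .$$
This is the stationary equation of a market maker who refuses the trades that would take her out of $C$. Let $\lambda$ be the infimum of the constants $\lambda_C$. We call $C$ \emph{optimal} if $\lambda_C=\lambda$, and we let $D$ be the union of the optimal sets.

Neither $\lambda$ nor $D$ depends on $Q$ or $\ell$. The set $\{0\}$ is ergodic with constant $0$, so $\lambda\le0$. If $\lambda_C\le0$, then $c\le\bL$ on $C$, and thus $C\subset\cQ$.

\begin{Theorem}[Endogenous risk limits]\label{mm}
In the market making problem:
\begin{enumerate}
\item[(i)] The limit $r(q)=\lim_{\tau\to\infty}y(\tau,q)/\tau$ exists for every $q\in\cQ$, and $\min r=\lambda$. The set $D$ is nonempty and is contained in $D^+:=\{q\in\cQ:r(q)=\lambda\}$.
\item[(ii)] The optimal sets are the connected components of $D$. If $C$ is one of them, with associated function $w$, and if $q\in C$ and $q'\in\cQ$ are neighbors, then
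$$\lim_{\tau\to\infty}\big(y(\tau,q)-y(\tau,q')\big)=\begin{cases}w(q)-w(q')&\text{if }q'\in C,\\-\infty&\text{otherwise.}\end{cases}$$
In particular, the optimal quote of a trade has a finite limit if the trade joins two points of $D$, tends to $+\infty$ if it leaves $D$, and tends to $-\infty$ if it enters $D$.
\item[(iii)] If $q_0\in D^+$, the probability that the optimal inventory leaves $D^+$ before time $T-s$ tends to $0$ as $s\to\infty$, uniformly in $T\ge s$.
\end{enumerate}
\end{Theorem}

\textbf{Proof:}

\emph{Step 1: the growth rates exist.}

We use the vanishing discount method of \cite{LPV}, as is done in \cite{GM}, but we let the increments of the solutions diverge. For $\alpha>0$, the map $w\mapsto(\bL w+F(w))/(\bL+\alpha)$ has a nonnegative Jacobian matrix whose rows sum to $\bL/(\bL+\alpha)$. It is therefore a contraction for the supremum norm, and its fixed point solves $\alpha w=F(w)$. Since $F$ is bounded, we can choose $\alpha_n\to0$ such that the fixed points $w_n$ satisfy
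$$F(w_n)=\alpha_nw_n\to r$$
for some $r:\cQ\to\R$. We may also assume that all the differences $w_n(q)-w_n(q')$ converge in $[-\infty,+\infty]$, and that all the $w_n$ attain their minimum at the same point $q_*$.

Let us compare $F(w_n+\tau r)$ with $F(w_n)$ for $\tau\ge0$. The term attached to a pair of neighbors $(q,q')$ is unchanged if $r(q)=r(q')$. If $r(q)>r(q')$, then $w_n(q)-w_n(q')\to+\infty$, and adding $\tau r$ increases this difference. Both terms then tend to $\bL_e$, uniformly in $\tau$. In the same way, both tend to $0$ if $r(q)<r(q')$. Hence
$$\eta_n:=\sup_{\tau\ge0}\|F(w_n+\tau r)-r\|_\infty\to0 .$$
By comparison, $\|y(\tau,\cdot)-w_n-\tau r\|_\infty\le\|y(0,\cdot)-w_n\|_\infty+\eta_n\tau$. This proves that $y(\tau,\cdot)/\tau\to r$.

\medskip
\emph{Step 2: $\min r=\lambda$, and there is an optimal set.}

Let $w=\lim_n(w_n-w_n(q_*))$, with values in $[0,+\infty]$, and let $C$ be the connected component of $q_*$ in $\{w<+\infty\}$. On $C$, we have $r=r(q_*)=\min r$. In $F(w_n)(q)$, $q\in C$, the terms attached to neighbors outside $C$ tend to $0$. Hence $F_C(w)=\min r$, and $C$ is ergodic with constant $\min r$.

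Conversely, let $C'\subset\cQ$ be ergodic, with associated function $w'$. At a maximum point of $w_n-w'$ over $C'$, we have $F(w_n)\le F_{C'}(w')=\lambda_{C'}$. Thus $\min r\le\lambda_{C'}$, and in particular $\min r\le 0$. The ergodic sets not contained in $\cQ$ have positive constants. Therefore $\min r=\lambda$, and $C$ is optimal.

For later use, note that the terms of $F(w_n)$ attached to trades leaving $D^+$ tend to $0$, so that
\begin{equation}\label{plus}
F_{D^+}(w_n)\to\lambda\quad\text{on }D^+ .
\end{equation}

\emph{Step 3: $\liminf_{\tau\to\infty}\partial_\tau y(\tau,q)\ge\lambda$ for every $q\in\cQ$.}

The bounded function $v=\partial_\tau y$ solves
$$\partial_\tau v(\tau,q)=\sum_{e:\ q-\Delta e\in\cQ}b_e(\tau,q)\big(v(\tau,q-\Delta e)-v(\tau,q)\big),\qquad0\le b_e\le\bL_e .$$
Hence $\underline v(\tau)=\min_qv(\tau,q)$ is nondecreasing and has a finite limit. Moreover, for $\tau'\ge\tau$,
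\begin{equation}\label{gron}
\partial_\tau v(\tau',q)\ge-\bL\big(v(\tau',q)-\underline v(\tau)\big).
\end{equation}
Let $\lambda'<\lambda$. By Steps 1 and 2, there is $s>0$ such that $y(s,\cdot)-y(0,\cdot)\ge\lambda's$. By comparison, $y(\tau+s,\cdot)-y(\tau,\cdot)\ge\lambda's$ for all $\tau$. For every $\tau$ and $q$, there is thus a time in $[\tau,\tau+s]$ at which $v(\cdot,q)\ge\lambda'$. Integrating \eqref{gron} from that time, we obtain
$$\underline v(\tau+s)-\underline v(\tau)\ge e^{-\bL s}\big(\lambda'-\underline v(\tau)\big).$$
The left-hand side tends to $0$, so $\lim\underline v\ge\lambda'$.

\medskip
\emph{Step 4: proof of (ii).}

Let $C$ be optimal, with associated function $w$. From any sequence of times tending to infinity, we extract a subsequence along which all the differences $y(\tau,q)-y(\tau,q')$ converge in $[-\infty,+\infty]$, and along which
$$y(\tau,\cdot)-w-\max_C\big(y(\tau,\cdot)-w\big)$$
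converges on $C$ to a function $g$ with values in $[-\infty,0]$. This function vanishes somewhere.

Let $q\in C$ satisfy $g(q)=0$, and let $z_e$ be the limit of $y(\tau,q)-y(\tau,q-\Delta e)$. If $q-\Delta e\in C$, then $z_e=w(q)-w(q-\Delta e)-g(q-\Delta e)$. Step 3 and the equality $F_C(w)(q)=\lambda$ give
$$\sum_{e:\ q-\Delta e\in\cQ}h_e(z_e)\le\sum_{e:\ q-\Delta e\in C}h_e\big(w(q)-w(q-\Delta e)\big).$$
The functions $h_e$ are nonnegative and strictly increasing, and $g\le0$. Hence $g$ vanishes at the neighbors of $q$ in $C$, and $z_e=-\infty$ for the other neighbors. Since $C$ is connected, this holds at every point of $C$. The limits do not depend on the subsequence, which proves the displayed formula in (ii).

This formula shows that two distinct optimal sets can neither intersect nor be adjacent, since otherwise some pair of neighbors would have two different limits. They are therefore the connected components of $D$. It also gives $\partial_\tau y\to\lambda$ on $D$, so $D\subset D^+$.

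\medskip
\emph{Step 5: proof of (iii).}

By Step 1, there is $k>0$ such that $y(\tau,q')-y(\tau,q)\ge\gamma\Delta k\tau$ for $q\in D^+$, $q'\in\cQ\setminus D^+$ and large $\tau$. The quote of a trade leaving $D^+$ is then larger than $k\tau$. For large $s$, the expected number of such trades before time $T-s$ is at most $\sum_e\int_s^\infty\Lambda_e(k\tau)\,d\tau$. This tends to $0$ by Lemma \ref{ham}.\qed

\medskip
The following consequence will be our tool for showing that optimal sets are large.

\begin{Corollary}\label{test}
Let $A\subset\Delta\Z^d$ be finite and nonempty, and let $\beta:A\to\R$. Then $\lambda\le\max_AF_A(\beta)$. If $A$ is disjoint from an optimal set $C$, there is $q\in A$ such that
$$\lambda\le F_A(\beta)(q)-\sum_{e:\ q-\Delta e\in C}\bL_e .$$
\end{Corollary}

\textbf{Proof:} The statement does not involve $Q$, so we may assume that $A\subset\cQ$. Along some sequence $\tau\to\infty$, the function $y(\tau,\cdot)-\beta$ attains its maximum over $A$ at a fixed point $q$. At these times,
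$$\partial_\tau y(\tau,q)\le F_A(\beta)(q)-\sum_{e:\ q-\Delta e\in\cQ\setminus A}h_e\big(y(\tau,q)-y(\tau,q-\Delta e)\big).$$
By Step 3 above, the lower limit of the left-hand side is at least $\lambda$. The terms of the sum are nonnegative. If $A\cap C=\emptyset$, those with $q-\Delta e\in C$ tend to $\bL_e$, by Theorem \ref{mm}(ii).\qed

\section{Limit regimes: the shape of $D$}

\subsection{The limit body}

Let $(a_e)_{e\in\cE}$ be positive weights, and let $\underline a$ be the smallest of them. For $E\subset\cE$ and $u\in\R^d$, we set
$$a(E)=\sum_{e\in E}a_e,\qquad a(u)=\sum_{e\in\cE:\ u\cdot e>0}a_e .$$
For a nonempty compact set $A\subset\R^d$, let $\phi_A(u)=\max_{x\in A}u\cdot x$. We say that $A$ is \emph{sustainable} if, for every $u\in\R^d$, this maximum is attained at some point $x$ with $c(x)\le a(u)$. Taking $u=0$ shows that $0\in A$. In liquidation, taking $u=-e_i$ shows that $A\subset\R_+^d$.

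\begin{Proposition}\label{body}
There is a largest sustainable set $K$. It is convex and has a nonempty interior. If $0=t_0<t_1<\dots<t_J$ are the values of $u\mapsto a(u)$, then $K=K_J$, where $K_0=\{0\}$ and
\begin{equation}\label{rec}
K_j=\Big\{x:\ c(x)\le t_j,\ \text{ and }\ u\cdot x\le\phi_{K_k}(u)\ \text{ whenever }a(u)=t_k\text{ with }k<j\Big\}.
\end{equation}
Moreover, $K_j=K\cap\{c\le t_j\}$.
\end{Proposition}

\textbf{Proof:} The sets $K_j$ are compact and convex, and $K_{j-1}\subset K_j$. The set $K_1$ is the ellipsoid $\{c\le\underline a\}$ in market making, and its intersection with $\R^d_+$ in liquidation. If $a(u)=t_k$, then $\phi_{K_J}(u)=\phi_{K_k}(u)$, and $c\le t_k$ on $K_k$. Hence $K_J$ is sustainable.

Let $A$ be sustainable. We show by induction that $A\cap\{c\le t_j\}\subset K_j$. This is clear for $j=0$. If it holds at rank $k$, then $\phi_A(u)\le\phi_{K_k}(u)$ whenever $a(u)=t_k$. So if it holds for all $k<j$, it holds for $j$. It follows that $\phi_A\le\phi_{K_J}$ everywhere, and $A\subset K_J$ because $K_J$ is closed and convex. Taking $A=K_J$ gives the last claim.\qed

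\subsection{The limit theorem}

We consider two regimes in which $D$ becomes large, each with a small parameter $\nu$.
\begin{itemize}
\item[(R1)] \emph{Small orders.} As in \cite[Section 5]{GL}, $\Lambda_e=\Lambda_e^0/\Delta$ with $\Lambda^0_e$, $\gamma$ and $\Sigma$ fixed, and $\Delta\to0$. We set $\nu=\sqrt\Delta$ and $a_e=\sup\Lambda_e^0$.
\item[(R2)] \emph{Low volatility.} The covariance matrix is $\nu^2\Sigma$ with $\Lambda_e$, $\Delta$, $\gamma$ and $\Sigma$ fixed, and $\nu\to0$. In liquidation, we set $a_e=\bL_e$. In market making, we set
$$a_{\pm e_i}=\bL_{\pm e_i}-m_i,\qquad m_i=\inf_{z\in\R}G_i(z),\qquad G_i(z)=h_{e_i}(z)+h_{-e_i}(-z).$$
\end{itemize}
The last weights are nonnegative, because $G_i(\pm\infty)=\bL_{\pm e_i}$. They are positive when $\gamma$ is small enough, by the bound on $h_e(0)$ in Lemma \ref{ham}. In both regimes, $K$ denotes the body associated with these weights and with $c(x)=\frac12\gamma^2x\cdot\Sigma x$.

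\begin{Theorem}[Limit shape]\label{main}
Let us consider liquidation or market making, in regime (R1) or (R2). For market making in regime (R2), let us suppose that $a_e>0$ for all $e$. Then, for every $\eta\in(0,1)$ and all sufficiently small $\nu$,
$$\big((1-\eta)K\big)\cap\nu\Delta\Z^d\ \subset\ \nu D\ \subset\ (1+\eta)K .$$
In market making, $D$ is moreover connected and $\nu D^+\subset(1+\eta)K$.
\end{Theorem}

We first put the two regimes in a common form. We use the variable $x=\nu q$, which lives on a lattice of mesh $\eps=\nu\Delta$. In (R1), we also multiply the right-hand side of (HJ) by $\Delta$. This is a change of time unit and does not affect $D$ or $D^+$. We keep the same letters for the rescaled objects. In both regimes,
$$F_A(w)(x)=c(x)-\sum_{e:\ x-\eps e\in A}h_e\big(w(x)-w(x-\eps e)\big),$$
where $c$ and the ceilings $\bL_e$ do not depend on $\eps$. In (R2), the functions $h_e$ are fixed as well. In (R1), $\bL_e=a_e$ and $h_e(0)\le\gamma\Delta\sup_{\delta\ge0}\delta\Lambda^0_e(\delta)\to0$.

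The inner bound rests on the next lemma, which says that a threshold rule fills $K$. We write $\mathcal L=\eps\N^d$ in liquidation and $\mathcal L=\eps\Z^d$ in market making.

\begin{Lemma}\label{fill}
Let $\eta\in(0,1)$, and let $R>0$ be such that $c\le(1-\eta)\underline a$ on $[-R,R]^d$. For all sufficiently small $\eps$, every set $P\subset\mathcal L$ with the following two properties contains $((1-\eta)K)\cap\mathcal L$.
\begin{enumerate}
\item[(a)] In liquidation, $0\in P$. In market making, $P$ meets $[-R,R]^d$.
\item[(b)] Let $x\in\mathcal L$, and let $E\subset\cE$ be nonempty and contain no two opposite trades. If $x-\eps e\in P$ for all $e\in E$, and if $c(x)\le(1-\eta)a(E)$, then $x\in P$.
\end{enumerate}
\end{Lemma}

\textbf{Proof:} By (a), and by (b) applied to singletons, $P$ contains $[-R,R]^d\cap\mathcal L$. We now look for an order in which the other points can be added.

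Let $K'=(1-\eta)K$. For $u\in\R^d$, let $\chi(u)$ be the maximizer of $u\cdot x-c(x)$ over $K'$. Since $c$ is strongly convex and $K'$ is convex, $\chi$ is well defined and Lipschitz. Since $K$ is sustainable, $u\cdot x$ attains its maximum over $K'$ at a point $x'$ with $c(x')\le(1-\eta)^2a(u)$. We have
$$u\cdot\chi(u)-c(\chi(u))\ge u\cdot x'-c(x')\ge u\cdot\chi(u)-c(x'),$$
and therefore
\begin{equation}\label{chi}
c(\chi(u))\le(1-\eta)^2a(u).
\end{equation}

Let $\kappa=\eps^{2/3}$, and consider the Moreau envelope \cite{Mo}
$$\Psi(x)=\min_{x'\in K'}\left(c(x')+\frac{|x-x'|^2}{2\kappa}\right).$$
The set $U=\{\Psi\le\max_Kc\}$ contains $K'$ and is bounded, uniformly for small $\eps$. Let $x\in U\cap\mathcal L$, let $\bar x$ be the minimizer in $\Psi(x)$, and let $u=(x-\bar x)/\kappa$. We have $|x-\bar x|=O(\sqrt\kappa)$, and the first-order condition for $\bar x$ is the one that characterizes $\chi(u)$. Hence $\bar x=\chi(u)$. We define
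$$E(x)=\left\{e\in\cE:\ u\cdot e>\frac{\eps}{2\kappa}\right\}.$$
This set contains no two opposite trades. For $e\in E(x)$, using $\bar x$ as a competitor gives
$$\Psi(x-\eps e)\le\Psi(x)-\eps\,u\cdot e+\frac{\eps^2}{2\kappa}<\Psi(x).$$
Also $x-\eps e\in\mathcal L$, because in liquidation $e_i\in E(x)$ implies $x_i=\bar x_i+\kappa u_i>0$.

Let $u'$ be obtained from $u$ by setting to zero the coordinates with $|u_i|\le\eps/(2\kappa)$. Then $a(u')=a(E(x))$ and $|x-\chi(u')|=O(\sqrt\kappa+\eps/\kappa)=O(\eps^{1/3})$. By \eqref{chi},
$$c(x)\le(1-\eta)^2a(E(x))+O(\eps^{1/3}),$$
uniformly in $x$. For small $\eps$, there are thus two cases. If $E(x)$ is empty, then $x\in[-R,R]^d$. Otherwise, $c(x)\le(1-\eta)a(E(x))$. Going through the finite set $U\cap\mathcal L$ in increasing order of $\Psi$ and applying (b), we obtain $U\cap\mathcal L\subset P$.\qed

\medskip
\textbf{Proof of Theorem \ref{main}:}

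\emph{Step 1: the case of liquidation.}

Here $a_e=\bL_e$ in both regimes. By \eqref{boot}, $P=D$ satisfies the hypotheses of Lemma \ref{fill}, which gives the inner bound. For the outer bound, let $u\in\R^d$. Among the maximizers of $u\cdot x$ over $D$, choose one with the smallest sum of coordinates. If $x-\eps e_i\in D$, then necessarily $u_i>0$. By \eqref{boot}, either $x=0$ or $c(x)<a(u)$. Hence $D$ is sustainable, and $D\subset K$.

\medskip
The remaining steps concern market making. In (R2), the hypothesis $a_{\pm e_i}>0$ implies that $G_i$ attains its infimum at some $z_i\in\R$. In (R1), we set $z_i=0$ and $m_i=h_{e_i}(0)+h_{-e_i}(0)$, so that $m_i\to0$. In both regimes,
$$h_{e_i}(z_i)+h_{-e_i}(-z_i)=m_i,\qquad\bL_{\pm e_i}\le m_i+a_{\pm e_i}.$$
We write $z=(z_1,\dots,z_d)$, $m=\sum_im_i$ and $\omega=\lambda+m$. For each $\eps$, we pick an arbitrary optimal set $C$.

\medskip
\emph{Step 2: an inequality at extreme points.}

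Let $A\subset\eps\Z^d$ be finite and nonempty, let $w:A\to\R$ and let $u\in\R^d$. Among the maximizers of $u\cdot x$ over $A$, choose a point $x$ that minimizes $w(x)-z\cdot x/\eps$. We claim that
\begin{equation}\label{ext}
c(x)\le F_A(w)(x)+m+a(u).
\end{equation}
Suppose that $u_i=0$. If $e=\pm e_i$ and $x-\eps e\in A$, this neighbor is also a maximizer, so $w(x)-w(x-\eps e)\le z\cdot e$. The terms of stock $i$ in the sum defining $F_A(w)(x)$ then add up to at most $m_i$. Suppose now that $u_i\ne0$, and let $e=\mathrm{sign}(u_i)e_i$. Then $x+\eps e\notin A$, so only the trade $e$ can contribute, and its term is at most $\bL_e\le m_i+a_e$. Summing over $i$ proves \eqref{ext}.

Let us apply this to $A=C$, with its associated function $w$, and to $u=0$. A minimizer $x_0$ of $w(x)-z\cdot x/\eps$ over $C$ satisfies
\begin{equation}\label{seed}
0\le c(x_0)\le\omega .
\end{equation}

\emph{Step 3: $\omega\to0$.}

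Let $\zeta>0$. We claim that there are an integer $N\ge0$ and a function $\beta$ on $B=\{-N,\dots,N\}^d$, both independent of $\eps$, such that for small $\eps$
\begin{equation}\label{bar}
\sum_{e=\pm e_i:\ n-e\in B}h_e\big(\beta(n)-\beta(n-e)\big)\ge m_i-\zeta\qquad\text{for all }n\in B\text{ and all }i.
\end{equation}
In (R1), we take $N=0$, since $m_i\to0$. In (R2), we take $N$ large and $\beta(n)=|n|^2/(2\sqrt N)$, so that $\beta(n)-\beta(n-e)=(n\cdot e-\frac12)/\sqrt N$. If $|n_i|<N$, the sum is at least $G_i(n_i/\sqrt N)-\bL/(2\sqrt N)$. If $n\cdot e=N$ for $e=e_i$ or $e=-e_i$, it equals $h_e((N-\frac12)/\sqrt N)$, which tends to $\bL_e>m_i$. This proves \eqref{bar}.

Corollary \ref{test} with $A=\eps B$ now gives $\omega\le\max_{\eps B}c+d\zeta$. Since $\zeta$ is arbitrary and $\omega\ge0$, we obtain $\omega\to0$.

\medskip
\emph{Step 4: the outer bound.}

For fixed $\eps$, we apply \eqref{ext} to $A=D^+$ and to the functions $w_n$ of \eqref{plus}, and we let $n\to\infty$. Since $D^+$ is finite, every form $u\cdot x$ attains its maximum over $D^+$ at a point where $c\le\omega+a(u)$. If $u\ne0$, then $\omega+a(u)\le(1+\omega/\underline a)\,a(u)$. The set $(1+\omega/\underline a)^{-1/2}(D^+\cup\{0\})$ is therefore sustainable, and
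$$D\subset D^+\subset\sqrt{1+\omega/\underline a}\;K .$$
By Step 3, the last set is contained in $(1+\eta)K$ for small $\eps$.

\medskip
From now on, $B$ and $\beta$ are those of Step 3 for $\zeta=\eta\underline a/(2d)$. We are going to apply Lemma \ref{fill} to
$$P=\{p\in\eps\Z^d:\ p+\eps B\subset C\}.$$

\emph{Step 5: $P$ has property (a).}

By \eqref{seed} and Step 3, $x_0\to0$. It suffices to prove that $x_0\in P$ for small $\eps$. In (R1) this is clear, because $B=\{0\}$.

In (R2), let $g(x)=w(x)-w(x_0)-z\cdot(x-x_0)/\eps$ on $C$, and $g=+\infty$ elsewhere. Then $g\ge0$ and $g(x_0)=0$. For $x\in C$, the equation $F_C(w)(x)=\lambda$ reads
$$\omega=c(x)+\sum_{e\in\cE}\Big[h_e(z\cdot e)-h_e\big(z\cdot e+g(x)-g(x-\eps e)\big)\Big].$$
The bracket indexed by $e$ is at least $-\bL_e\,g(x)$. Hence every bracket is at most $\omega+\bL g(x)$.

Fix $n\in\Z^d$ and suppose that $g(x_0+\eps n)\to0$ as $\eps\to0$. The functions $h_e$ are fixed and strictly increasing, so the last bound implies that $g(x_0+\eps(n-e))\to0$ for every $e$. By induction from $n=0$, we have $g(x_0+\eps n)\to0$ for all $n\in B$. In particular, these values are finite for small $\eps$, which means that $x_0\in P$.

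\medskip
\emph{Step 6: $P$ has property (b).}

Let $p$ and $E$ satisfy the hypotheses of (b), and suppose that $A=(p+\eps B)\setminus C$ is not empty. We apply Corollary \ref{test} to $A$ and to the function $p+\eps n\mapsto\beta(n)$. It provides a point $x=p+\eps n\in A$ such that $\lambda\le c(x)-\sum_i\Gamma_i$, where
$$\Gamma_i=\sum_{e=\pm e_i:\ x-\eps e\in A}h_e\big(\beta(n)-\beta(n-e)\big)+\sum_{e=\pm e_i:\ x-\eps e\in C}\bL_e .$$
Every neighbor of $x$ in $p+\eps B$ belongs to $A$ or to $C$, and $h_e\le\bL_e$. By \eqref{bar}, $\Gamma_i\ge m_i-\zeta$ for all $i$.

If $E$ contains a trade $e=\pm e_i$, then $x-\eps e\in(p-\eps e)+\eps B\subset C$. In that case,
$$\Gamma_i\ge\bL_e\ge a_e+m_i-\zeta .$$
The last inequality follows from the definition of $a_e$ in (R2), and from $m_i\le\zeta$ in (R1). Since $E$ contains at most one trade per stock, we obtain
$$0\le\omega\le c(x)-a(E)+d\zeta\le c(x)-c(p)-\eta\underline a+d\zeta=c(x)-c(p)-\frac12\eta\underline a .$$
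The point $p$ lies in the fixed ellipsoid $\{c\le\bL\}$ and $|x-p|\le\sqrt d\,N\eps$. Hence $c(x)-c(p)=O(\eps)$ uniformly, which is a contradiction for small $\eps$. Therefore $p\in P$.

\medskip
Lemma \ref{fill} now gives $((1-\eta)K)\cap\eps\Z^d\subset P\subset C$ for small $\eps$. Since $C$ was chosen arbitrarily for each $\eps$, this holds for all optimal sets at once when $\eps$ is small. They all contain the origin, so there is only one of them, and $D$ is connected.\qed

\medskip
Step 3 explains the weights of regime (R2). In the limit, the certainty equivalent of the market maker grows at the rate $-\lambda/\gamma=\sum_im_i/\gamma$. A position is worth taking only if it does not endanger this income, and this is why $m_i$ is deducted from the ceilings of stock $i$.

\section{Examples and properties}

\subsection{Independent stocks}

If $\Sigma$ is diagonal, then
$$K=\prod_{i=1}^d\left[-\frac{\sqrt{2a_{-e_i}}}{\gamma\sigma_i},\ \frac{\sqrt{2a_{e_i}}}{\gamma\sigma_i}\right],$$
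with the convention $a_{-e_i}=0$ in liquidation. The choices $u=\pm e_i$ show that $K$ is contained in this box. Conversely, $u\cdot x$ has a maximizer over the box with $x_i=0$ whenever $u_i=0$, and $c=a(u)$ at that point.

In regime (R1), the limit on a long position in stock $i$ is thus equivalent to $\sqrt{2a_{e_i}/\Delta}/(\gamma\sigma_i)$ shares. It recedes to infinity as $\Delta\to0$. This agrees with \cite[Theorem 5.1]{GL}, where the position and the horizon are fixed and the limit is an Almgren-Chriss problem. Non-execution risk disappears at that scale, but over long horizons it rules out positions beyond the scale $\Delta^{-1/2}$.

\subsection{Market making with correlated stocks}

Suppose that $a_{e_i}=a_{-e_i}=a_i$. For a basket $I\subset\{1,\dots,d\}$, let $a_I=\sum_{i\in I}a_i$, and let $\pi_I$ be the projection that sets the coordinates outside $I$ to zero. Then $a(u)=a_I$ when $u$ has support $I$. By continuity and convex separation, the constraints in \eqref{rec} attached to these vectors amount to $\pi_Ix\in\pi_IK_k$, where $t_k=a_I$. There is thus one limit for each basket, and these limits are computed in increasing order of $a_I$. In particular,
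$$\pi_IK=\pi_I\big(K\cap\{c\le a_I\}\big)\qquad\text{for every }I.$$
This can be read as a stress test. If the positions in the basket $I$ are frozen, the other positions can be chosen so that the portfolio remains in $K$ and its risk $c$ is at most $a_I$.

For two stocks with correlation $\rho$, we use the coordinates $\xi_i=\gamma\sigma_ix_i/\sqrt2$, in which $c=\xi_1^2+2\rho\xi_1\xi_2+\xi_2^2$.

\begin{Proposition}
In market making with two stocks and symmetric weights $a_1\le a_2$,
$$K=\big\{|\xi_1|\le b_1,\quad|\xi_2|\le b_2,\quad c\le a_1+a_2\big\},$$
where
$$b_1=\sqrt{\frac{a_1}{1-\rho^2}},\qquad b_2=\begin{cases}\sqrt{a_2/(1-\rho^2)}&\text{if }\rho^2a_2\le a_1,\\[2pt]|\rho|\,b_1+\sqrt{a_2-a_1}&\text{otherwise.}\end{cases}$$
\end{Proposition}

\textbf{Proof:} By \eqref{rec}, $K$ has this form with
$$b_1=\max\{\xi_1:c\le a_1\},\qquad b_2=\max\{\xi_2:c\le a_2,\ |\xi_1|\le b_1\}.$$
The value of $b_1$ follows from $c=(\xi_2+\rho\xi_1)^2+(1-\rho^2)\xi_1^2$. Without the constraint on $\xi_1$, the second maximum is attained at $\xi_2=\sqrt{a_2/(1-\rho^2)}$ and $\xi_1=-\rho\xi_2$. This point satisfies the constraint exactly when $\rho^2a_2\le a_1$. Otherwise, the maximum is attained at $\xi_1=-\mathrm{sign}(\rho)b_1$, where $c=(\xi_2-|\rho|b_1)^2+a_1$.\qed

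\medskip
The possibility of hedging multiplies the limit on the less liquid stock by $(1-\rho^2)^{-1/2}$. The more liquid stock benefits from the same factor only as long as its hedge fits within the limit of the first. As soon as $\rho\ne0$, the variance limit cuts off the two corners where the risks add up.

\subsection{Liquidation of correlated stocks}

When no position hedges another, $D$ is explicit for every value of the parameters.

\begin{Proposition}
In liquidation, if all the entries of $\Sigma$ are nonnegative, then
$$D=\Big\{q\in\Delta\N^d:\ c(\pi_Iq)<\sum_{i\in I}\bL_{e_i}\ \text{ for every nonempty }I\Big\}.$$
\end{Proposition}

\textbf{Proof:} On $\R_+^d$, the function $c$ is nondecreasing in each coordinate. The set on the right is therefore stable under sales. Taking for $I$ the support of $q$ and using \eqref{boot}, we see by induction that it is contained in $D$.

Conversely, let $q\in D$ and let $I$ be nonempty. Among the points $q'\in D$ with $\pi_Iq'=\pi_Iq$, choose one with the smallest sum of coordinates. Then $q'-\Delta e_j\notin D$ for $j\notin I$. Hence $c(\pi_Iq)\le c(q')<\sum_{i\in I}\bL_{e_i}$, by \eqref{boot} if $q'\neq0$ and trivially if $q'=0$.\qed

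\medskip
With negative correlations, a portfolio can belong to $D$ although its parts do not. Consider two stocks with $\rho<0$ and equal weights $a$, and let $b=\sqrt{a/(1-\rho^2)}$. In the coordinates $\xi$, the points $(b,|\rho|b)$ and $(|\rho|b,b)$ belong to $K_1$, and $c(b,b)=2a/(1+|\rho|)\le2a$. By \eqref{rec}, $(b,b)\in K$. A position in one stock alone belongs to the rescaled set $D$ only if $\xi_i<\sqrt a$. In the limit, a hedged pair can thus be liquidated at a bounded risk-adjusted cost with legs up to $(1-\rho^2)^{-1/2}$ times as large as those that can be liquidated separately. By Theorem \ref{liq}, the trader withdraws her quote on one leg whenever a further sale of that leg would take her out of $D$.

\section*{Conclusion}

With saturating intensities and CARA utility, the long-horizon behavior of the limit order model is confined to a finite set of inventories. This set is a capacity in liquidation and a system of risk limits in market making. We identified its limit shape for small orders, and for low volatility when the weights $a_e$ are positive. For small orders, the shape of an intensity matters only through its supremum. In all our results, prices have no drift and the horizon tends to infinity before the other limit is taken. Letting the horizon grow together with the size of the portfolio would lead to a non-convex Hamilton-Jacobi equation, whose study should describe how these limits form over time.

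\begin{thebibliography}{99}
\bibitem{AC} R. Almgren and N. Chriss. Optimal execution of portfolio transactions. \emph{Journal of Risk}, 3:5--39, 2001.
\bibitem{AS} M. Avellaneda and S. Stoikov. High-frequency trading in a limit order book. \emph{Quantitative Finance}, 8:217--224, 2008.
\bibitem{BL} E. Bayraktar and M. Ludkovski. Liquidation in limit order books with controlled intensity. \emph{Mathematical Finance}, 24:627--650, 2014.
\bibitem{CJP} Á. Cartea, S. Jaimungal and J. Penalva. \emph{Algorithmic and High-Frequency Trading}. Cambridge University Press, 2015.
\bibitem{CLR} J. Chalupa, P. L. Leath and G. R. Reich. Bootstrap percolation on a Bethe lattice. \emph{Journal of Physics C}, 12:L31--L35, 1979.
\bibitem{GLM1} Y. Giga, Q. Liu and H. Mitake. Large-time asymptotics for one-dimensional Dirichlet problems for Hamilton-Jacobi equations with noncoercive Hamiltonians. \emph{Journal of Differential Equations}, 252:1263--1282, 2012.
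\bibitem{GLM2} Y. Giga, Q. Liu and H. Mitake. Large-time asymptotics for Hamilton-Jacobi equations with noncoercive Hamiltonians appearing in crystal growth. \emph{Advanced Studies in Pure Mathematics}, 64:235--242, 2015.
\bibitem{G} O. Guéant. Optimal market making. \emph{Applied Mathematical Finance}, 24:112--154, 2017. arXiv:1605.01862.
\bibitem{GL} O. Guéant and C.-A. Lehalle. General intensity shapes in optimal liquidation. \emph{Mathematical Finance}, 25:457--495, 2015. arXiv:1204.0148.
\bibitem{GLF1} O. Guéant, C.-A. Lehalle and J. Fernandez-Tapia. Optimal portfolio liquidation with limit orders. \emph{SIAM Journal on Financial Mathematics}, 3:740--764, 2012.
\bibitem{GLF2} O. Guéant, C.-A. Lehalle and J. Fernandez-Tapia. Dealing with the inventory risk: a solution to the market making problem. \emph{Mathematics and Financial Economics}, 7:477--507, 2013.
\bibitem{GM} O. Guéant and I. Manziuk. Optimal control on graphs: existence, uniqueness, and long-term behavior. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 26, 2020. arXiv:1902.08926.
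\bibitem{HS} T. Ho and H. R. Stoll. Optimal dealer pricing under transactions and return uncertainty. \emph{Journal of Financial Economics}, 9:47--73, 1981.
\bibitem{LZ} J. Li and Y. Zhang. What maker rebates buy: trading volume, inventory risk, and the price of participation. arXiv:2612.34895, 2026.
\bibitem{LPV} P.-L. Lions, G. Papanicolaou and S. R. S. Varadhan. Homogenization of Hamilton-Jacobi equations. Unpublished manuscript, 1987.
\bibitem{Mo} J.-J. Moreau. Proximité et dualité dans un espace hilbertien. \emph{Bulletin de la Société Mathématique de France}, 93:273--299, 1965.
\bibitem{Sl} K. Sladký. Growth rates and average optimality in risk-sensitive Markov decision chains. \emph{Kybernetika}, 44:205--226, 2008.
\end{thebibliography}

\end{document}
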